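\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\title{Censored-Data R-Estimation through Interval Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main exact results of \citet{SLZS} on R-estimation with a right-censored outcome. These results say that the imputed rank scores have a known mean, that their sample total is a fixed constant, and that the resulting estimating function is a weighted logrank statistic. Each imputed score is the average of the score function over a subinterval of $[0,1]$, and all three statements follow from additivity of the integral. The proof requires no martingales, no Stieltjes chain rule and no self-consistency equation. It allows ties and an arbitrary error distribution, and it applies to every integrable score function. In particular, it proves the weighted logrank representation that those authors conjecture for nonlinear scores.
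\end{abstract}

\section{Introduction}

An R-estimator fits a linear model by making a function of the residual ranks uncorrelated with the covariates \citep{J71,Jaeckel}. With censored failure times, the corresponding model is the accelerated failure time (AFT) model, and some of the ranks are unknown. Two standard classes of estimating functions are available in this setting. That of \citet{Ritov} imputes a function of each censored residual, while that of \citet{Tsiatis} consists of weighted logrank statistics.

\citet{SLZS}, hereafter SLZS, construct an estimating function by imputing the rank scores themselves. Their most general theorem (Theorem 5) gives the population mean and the sample total of these scores, for any increasing and continuously differentiable score function on $[0,1]$. Its proof combines a generalized chain rule for Stieltjes integrals, a hazard identity from \citet{Ritov}, and a counting process martingale. Their other central result (Theorem 3) identifies the estimating function for the Wilcoxon score with a weighted logrank statistic, and is proved by a separate calculation. The analogous identity for nonlinear scores is put forward as a conjecture in their Section 4.1.

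These results have close relatives in the literature on rank tests. Difference-quotient scores for censored observations go back to \citet{PP}; for interval-censored data, such scores and their weighted logrank forms are studied by \citet{Fay} and \citet{OG}. The score and logrank forms of the tests of \citet{Prentice} are linked by a recursion between consecutive scores; see \citet{PM}, \citet{MMM} and, for tied data, \citet{LZ}, whose conditions are restated in \citet[Sec.\ 3.2]{MB}. At the population level, spreading an atom uniformly over its jump interval is the idea behind the distributional transform \citep[e.g.,][]{Rusch}. \citet{LWF} treat censored observations from a continuous distribution in a similar way, conditioning on the censoring time, and \citet{SLL} obtain the first two moments in the Wilcoxon case.

Our aim is to prove both theorems of SLZS directly from the definitions. We borrow the score recursion and the quantile representation from the work just cited. The simplification comes from writing every score as an interval average, after which neither device needs any supporting theory. Section \ref{sec:not} fixes notation. Section \ref{sec:wil} states the results for the Wilcoxon score, and Section \ref{sec:gen} states the main theorem, for general scores. Section \ref{sec:disc} compares the argument with the earlier ones. Complete proofs are in the Appendix.

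\section{Notation}
\label{sec:not}

The AFT model is $\log T_i^*=X_i^T\beta_0+\epsilon_i$, $i=1,\ldots,n$. Given $X_i$, the error $\epsilon_i$ has cumulative distribution function (CDF) $F=1-S$ and is independent of the censoring time $C_i^*$. Thus $\epsilon_i$ is independent of the pair $(X_i,C_i^*)$. No distribution is assumed continuous. The failure indicator and the observed residual are
\[
\Delta_i=I\{T_i^*\le C_i^*\},\qquad
\tilde E_{i,\beta}=\log\min(T_i^*,C_i^*)-X_i^T\beta .
\]
For a generic subject we drop the index $i$ and write $E_{\beta_0}=\log C^*-X^T\beta_0$.

For a fixed $\beta$, let $t_1<\cdots<t_K$ be the distinct observed residuals, censored or not. The risk set, the (possibly empty) failure set and the empirical hazard at $t_k$ are
\[
\mathcal Y_k=\{i:\tilde E_{i,\beta}\ge t_k\},\qquad
\mathcal D_k=\{i:\tilde E_{i,\beta}=t_k,\ \Delta_i=1\},\qquad
h_k=|\mathcal D_k|/|\mathcal Y_k| .
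\]
The Kaplan--Meier estimator is
\begin{equation}
\label{KM}
\widehat S_\beta(t)=1-\widehat F_\beta(t)=\prod_{k:\,t_k\le t}(1-h_k).
\end{equation}
Following SLZS, all sample quantities are computed after resetting $\Delta_i$ to 1 for the largest observations, that is, those with $\tilde E_{i,\beta}=t_K$. Then \eqref{KM} is their self-consistent estimator, and $\widehat F_\beta$ is a proper CDF. Finally, $\bar X$ is the mean of all the $X_i$, and $\bar X(t;\beta)$ is the mean of those with $\tilde E_{i,\beta}\ge t$.

\section{R-Estimation with the Wilcoxon Score}
\label{sec:wil}

For the score $a(u)=u$, the imputed rank of SLZS, divided by $n$, is
\begin{equation}
\label{wil}
\widehat{\mathcal R}_i
=\Delta_i\,\frac{\widehat F_\beta(\tilde E_{i,\beta}-)+\widehat F_\beta(\tilde E_{i,\beta})}{2}
+(1-\Delta_i)\,\frac{\widehat F_\beta(\tilde E_{i,\beta})+1}{2},
\end{equation}
and the estimating function is $\Psi_n(\beta)=\sum_i\widehat{\mathcal R}_i(X_i-\bar X)$. The population version $\mathcal R_{\beta_0}$ is given by the same formula with $F$, $\tilde E_{\beta_0}$ and the true indicator $\Delta$. The following statement collects the conclusions of Theorems 1--3 of SLZS.

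\begin{thm}
\label{thm:wil}
For any $F$, $E(\mathcal R_{\beta_0}\mid X)=1/2$ and
\begin{equation}
\label{var}
\mathrm{Var}(\mathcal R_{\beta_0}\mid X)
=\frac1{12}\,E\Bigl[1-S^3(E_{\beta_0})-\sum_{t\le E_{\beta_0}}\{F(t)-F(t-)\}^3\Bigm| X\Bigr];
\end{equation}
both formulas also hold without conditioning on $X$. For any sample and any $\beta$, $\sum_i\widehat{\mathcal R}_i=n/2$ and
\begin{equation}
\label{wilWLR}
\Psi_n(\beta)=-\frac12\sum_{i=1}^n\Delta_i\,\widehat S_\beta(\tilde E_{i,\beta}-)\,\{X_i-\bar X(\tilde E_{i,\beta};\beta)\}.
\end{equation}
\end{thm}

The sum in \eqref{var} vanishes for continuous $F$, which is the case stated by SLZS; a discreteness correction of this kind appears in \citet{SLL}. Each fraction in \eqref{wil} is the midpoint of an interval, and hence the average of $a(u)=u$ over that interval. This is the property that carries over to other scores, and Theorem \ref{thm:wil} will be deduced from the general result.

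\section{Extension to General Scores}
\label{sec:gen}

\subsection{Imputed scores as interval averages}

Let $a:[0,1]\to\mathbb R$ be Borel measurable and integrable, and let $A(u)=\int_0^u a(s)\,ds$. Denote the average of $a$ over $[u,v]$ by
\[
\bar a(u,v)=\frac{A(v)-A(u)}{v-u}\quad(u<v),\qquad \bar a(u,u)=a(u).
\]
Under a CDF $H$, the scores that SLZS assign to a failure at $t$ and to a censoring at $t$ are, respectively,
\[
\gamma_a(t;H)=\bar a\bigl(H(t-),H(t)\bigr),\qquad
\Gamma_a(t;H)=\bar a\bigl(H(t),1\bigr).
\]
Their population score, sample score and estimating function are
\begin{align*}
\mathcal R^{(a)}_{\beta_0}&=\Delta\,\gamma_a(\tilde E_{\beta_0};F)+(1-\Delta)\,\Gamma_a(\tilde E_{\beta_0};F),\\
\widehat{\mathcal R}^{(a)}_i&=\Delta_i\,\gamma_a(\tilde E_{i,\beta};\widehat F_\beta)+(1-\Delta_i)\,\Gamma_a(\tilde E_{i,\beta};\widehat F_\beta),\\
\Psi_n(\beta;a)&=\sum_{i=1}^n\widehat{\mathcal R}^{(a)}_i\,(X_i-\bar X).
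\end{align*}

\subsection{The mean, the total, and the Tsiatis and Ritov forms}

\begin{thm}
\label{thm:main}
The following hold for every integrable $a$, every $F$, every sample and every $\beta$.
\begin{enumerate}
\item[(i)] $E(\mathcal R^{(a)}_{\beta_0}\mid X)=E(\mathcal R^{(a)}_{\beta_0})=A(1)-A(0)$.
\item[(ii)] $\sum_{i=1}^n\widehat{\mathcal R}^{(a)}_i=n\{A(1)-A(0)\}$.
\item[(iii)] With the weight $w_{\beta,a}(t)=\gamma_a(t;\widehat F_\beta)-\Gamma_a(t;\widehat F_\beta)$,
\[
\Psi_n(\beta;a)=\sum_{i=1}^n\Delta_i\,w_{\beta,a}(\tilde E_{i,\beta})\,\{X_i-\bar X(\tilde E_{i,\beta};\beta)\}.
\]
\item[(iv)] If $H$ is a proper CDF and $H(c)<1$, then
\[
\Gamma_a(c;H)=\frac{1}{1-H(c)}\int_{(c,\infty)}\gamma_a(t;H)\,dH(t).
\]
\end{enumerate}
\end{thm}

Parts (i) and (ii) are Theorem 5 of SLZS, without its assumptions that $a$ be bounded, monotone and smooth. Part (iii) places $\Psi_n(\beta;a)$ in the Tsiatis class; it is their Theorem 3 when $a(u)=u$, and their conjectured identity in general. Part (iv), with $H=\widehat F_\beta$, says that a censored subject receives the estimated conditional mean of the failure score, which is the form of the Ritov class. It also shows that the integral expressions for the scores in SLZS agree with the closed forms used here. The proof is in Appendix \ref{app:main}.

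\begin{remark}
The normal score $\Phi^{-1}(u)$ and the logrank score $-1-\log(1-u)$ are integrable. Theorem \ref{thm:main} therefore applies to them without truncation, once arbitrary finite values are assigned at the endpoints.
\end{remark}

\begin{remark}
The proof of (ii) and (iii) does not use the resetting of the last failure indicators. These two parts remain true for the ordinary, possibly improper, Kaplan--Meier estimator, provided that the same indicators are used throughout.
\end{remark}

\section{Discussion}
\label{sec:disc}

Each tool in the proof of SLZS is replaced here by an elementary step. The Stieltjes chain rule is replaced by the fact that averaging a function over disjoint intervals preserves its integral. The martingale is replaced by conditioning on the censoring time. Ritov's hazard identity is then needed only for a step function, where it amounts to cutting an interval in two. The separate calculation for their Theorem 3 disappears, since the total of the scores and the logrank representation are the cases $z_i=1$ and $z_i=X_i$ of one formula, \eqref{master}.

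One could also assemble a proof from other known results. Part (ii) can be obtained by integrating $\gamma_a$ against the self-consistency equation of \citet{Efron}. For continuous $F$, part (i) can be obtained from the uniformity of randomized survival probabilities \citep{LWF}. However, these two results are themselves the cases of (ii) and (i) in which $a$ is the indicator of an interval, so citing them only moves the work elsewhere. Part (iii) would still require a third result, such as the criterion of \citet{LZ}, together with a check of its hypotheses. That check is the recursion \eqref{split}, from which (ii) and (iii) already follow by a single summation.

Theorem \ref{thm:main} concerns exact identities only. We have not revisited the large-sample theory of SLZS or their decomposition of the limiting variance. Part (iii) makes the theory of weighted logrank statistics available for general scores, but that theory places further conditions on $a$ and $F$.

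\begin{thebibliography}{99}

\bibitem[Efron(1967)]{Efron}
B.~Efron. The two sample problem with censored data. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, vol.~4, 831--853, 1967.

\bibitem[Fay(1999)]{Fay}
M.~P. Fay. Comparing several score tests for interval censored data. \emph{Statistics in Medicine}, 18:273--285, 1999.

\bibitem[Jaeckel(1972)]{Jaeckel}
L.~A. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Annals of Mathematical Statistics}, 43:1449--1458, 1972.

\bibitem[Jure\v{c}kov\'a(1971)]{J71}
J.~Jure\v{c}kov\'a. Nonparametric estimate of regression coefficients. \emph{Annals of Mathematical Statistics}, 42:1328--1338, 1971.

\bibitem[Let\'on and Zuluaga(2001)]{LZ}
E.~Let\'on and P.~Zuluaga. Equivalence between score and weighted tests for survival curves. \emph{Communications in Statistics -- Theory and Methods}, 30:591--608, 2001.

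\bibitem[Li et~al.(2021)]{LWF}
L.~Li, T.~Wu and C.~Feng. Model diagnostics for censored regression via randomized survival probabilities. \emph{Statistics in Medicine}, 40:1482--1497, 2021. arXiv:1911.00198.

\bibitem[Magirr and Burman(2018)]{MB}
D.~Magirr and C.-F. Burman. Modestly weighted logrank tests. arXiv:1807.11097, 2018.

\bibitem[Mehrotra et~al.(1982)]{MMM}
K.~G. Mehrotra, J.~E. Michalek and D.~Mihalko. A relationship between two forms of linear rank procedures for censored data. \emph{Biometrika}, 69:674--676, 1982.

\bibitem[Oller and G\'omez(2012)]{OG}
R.~Oller and G.~G\'omez. A generalized Fleming and Harrington's class of tests for interval-censored data. \emph{Canadian Journal of Statistics}, 40:501--516, 2012.

\bibitem[Peto and Peto(1972)]{PP}
R.~Peto and J.~Peto. Asymptotically efficient rank invariant test procedures. \emph{Journal of the Royal Statistical Society, Series A}, 135:185--207, 1972.

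\bibitem[Prentice(1978)]{Prentice}
R.~L. Prentice. Linear rank tests with right censored data. \emph{Biometrika}, 65:167--179, 1978.

\bibitem[Prentice and Marek(1979)]{PM}
R.~L. Prentice and P.~Marek. A qualitative discrepancy between censored data rank tests. \emph{Biometrics}, 35:861--867, 1979.

\bibitem[Ritov(1990)]{Ritov}
Y.~Ritov. Estimation in a linear regression model with censored data. \emph{Annals of Statistics}, 18:303--328, 1990.

\bibitem[R\"uschendorf(2009)]{Rusch}
L.~R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139:3921--3927, 2009.

\bibitem[Satten et~al.(2026)]{SLZS}
G.~A. Satten, M.~Li, N.~Zhao and R.~L. Strawderman. R-estimation with right-censored data. arXiv:2601.06685, 2026.

\bibitem[Shepherd et~al.(2016)]{SLL}
B.~E. Shepherd, C.~Li and Q.~Liu. Probability-scale residuals for continuous, discrete, and censored data. \emph{Canadian Journal of Statistics}, 44:463--479, 2016.

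\bibitem[Tsiatis(1990)]{Tsiatis}
A.~A. Tsiatis. Estimating regression parameters using linear rank tests for censored data. \emph{Annals of Statistics}, 18:354--372, 1990.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\noindent\underline{Proof of (i) and (iv)}

\medskip
Let $H$ be a proper CDF and let $Q(u)=\inf\{t:H(t)\ge u\}$ for $0<u<1$. Then $Q(u)\le t$ if and only if $u\le H(t)$. Hence $Q$ maps the uniform distribution to $H$, and $H(Q(u)-)\le u\le H(Q(u))$.

If $H$ is continuous at $Q(u)$, both bounds equal $u$, so $\gamma_a(Q(u);H)=a(u)$. If $t$ is an atom of $H$, then $\{u:Q(u)=t\}$ is an interval with endpoints $H(t-)$ and $H(t)$, and there $\gamma_a(Q(u);H)$ is the average of $a$ over that interval. Thus $\gamma_a(Q(\cdot);H)$ is obtained from $a$ by averaging over countably many disjoint intervals. On each interval, averaging preserves the integral and does not increase the integral of the absolute value. Each interval lies wholly inside or wholly outside $\{Q\le c\}$, so for every $c\le\infty$,
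\begin{equation}
\label{avg}
\int_{\{t\le c\}}\gamma_a(t;H)\,dH(t)
=\int_{\{Q\le c\}}\gamma_a(Q(u);H)\,du
=\int_{\{Q\le c\}}a(u)\,du=A(H(c)).
\end{equation}
Subtracting \eqref{avg} from its case $c=\infty$ gives (iv).

For (i), condition on $(X,C^*)$ and put $c=E_{\beta_0}$. The error $\epsilon$ still has CDF $F$, and $\mathcal R^{(a)}_{\beta_0}$ equals $\gamma_a(\epsilon;F)$ if $\epsilon\le c$ and $\bar a(F(c),1)$ otherwise. By \eqref{avg},
\[
E(\mathcal R^{(a)}_{\beta_0}\mid X,C^*)=A(F(c))+\{1-F(c)\}\,\bar a(F(c),1)=A(1).
\]
The same formula for $|a|$ shows that $E|\mathcal R^{(a)}_{\beta_0}|\le\int_0^1|a|<\infty$. Since $A(0)=0$, iterated expectation gives (i).

\bigskip
\noindent\underline{Proof of (ii) and (iii)}

\medskip
Put $u_0=0$ and $u_k=\widehat F_\beta(t_k)$, and write
\[
m_k=\bar a(u_k,1),\qquad w_k=w_{\beta,a}(t_k)=\bar a(u_{k-1},u_k)-m_k .
\]
For $k<K$ the set $\mathcal Y_k$ contains a subject with residual $t_K$, so $h_k<1$ and hence $u_k<1$. By \eqref{KM}, for $1\le k\le K$ the point $u_k$ cuts $[u_{k-1},1]$ into two pieces of relative lengths $h_k$ and $1-h_k$. The averages of $a$ over these pieces are $m_k+w_k$ and $m_k$. Therefore
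\begin{equation}
\label{split}
m_{k-1}=h_k(m_k+w_k)+(1-h_k)m_k=m_k+h_kw_k .
\end{equation}
This includes the cases $h_k=0$ and $h_k=1$, since a piece of length zero has coefficient zero.

If $\tilde E_{i,\beta}=t_j$, then the definition of the score and \eqref{split} give
\[
\widehat{\mathcal R}^{(a)}_i=m_j+\Delta_iw_j=m_0+\Delta_iw_j-\sum_{k\le j}h_kw_k .
\]
Multiply by an arbitrary scalar or vector $z_i$ and sum over $i$. Since $k\le j$ exactly when $i\in\mathcal Y_k$,
\begin{equation}
\label{master}
\sum_{i=1}^n\bigl(\widehat{\mathcal R}^{(a)}_i-m_0\bigr)z_i
=\sum_{k=1}^Kw_k\Bigl(\sum_{i\in\mathcal D_k}z_i-h_k\sum_{i\in\mathcal Y_k}z_i\Bigr)
=\sum_{k=1}^Kw_k\sum_{i\in\mathcal D_k}(z_i-\bar z_k),
\end{equation}
where $\bar z_k$ is the mean of the $z_i$ over $\mathcal Y_k$.

For $z_i=1$ the right side of \eqref{master} vanishes. This is (ii), because $m_0=A(1)-A(0)$. For $z_i=X_i$ the left side is $\sum_i\widehat{\mathcal R}^{(a)}_iX_i-nm_0\bar X$, which equals $\Psi_n(\beta;a)$ by (ii). This is (iii). \hfill$\square$

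\subsection{Proof of Theorem \ref{thm:wil}}

Take $a(u)=u$, so that $\bar a(u,v)=(u+v)/2$. Then $\widehat{\mathcal R}^{(a)}_i$ is \eqref{wil}, $A(1)=1/2$, and
\[
w_{\beta,a}(t)=\frac{\widehat F_\beta(t-)+\widehat F_\beta(t)}{2}-\frac{\widehat F_\beta(t)+1}{2}=-\frac12\,\widehat S_\beta(t-).
\]
The mean, the total and \eqref{wilWLR} are now parts (i)--(iii) of Theorem \ref{thm:main}.

For the variance, again condition on $(X,C^*)$ and put $c=E_{\beta_0}$. Represent $\epsilon$ as $Q(u)$, where $Q$ is the quantile function of $F$ and $u$ is uniform on $(0,1)$. By Appendix \ref{app:main}, $\mathcal R_{\beta_0}$ equals $u$, except on $(F(c),1)$ and on the intervals belonging to atoms $t\le c$, where it equals the midpoint of the interval. Replacing $u$ by the midpoint on an interval of length $\ell$ lowers the integral of $(u-1/2)^2$ by $\ell^3/12$. Hence
\[
E\bigl\{(\mathcal R_{\beta_0}-1/2)^2\mid X,C^*\bigr\}
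=\frac1{12}\Bigl[1-S^3(c)-\sum_{t\le c}\{F(t)-F(t-)\}^3\Bigr].
\]
Taking the expectation given $X$ yields \eqref{var}, and taking the full expectation yields its unconditional version. \hfill$\square$

\end{document}
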